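# UNCONDITIONAL CONSISTENCY OF THE BAYES METHOD FOR THE PLANAR INVERSE SCATTERING PROBLEM WITH RANDOMLY TRUNCATED SIEVE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian recovery of a refractive index in the plane from $N$ noisy samples of its far-field pattern at one frequency. The prior is a randomly truncated Gaussian wavelet series that does not depend on $N$. Furuya, Kow and Wang proved contraction for this prior only within a slowly growing Sobolev ball, whose posterior mass was not known. We remove this restriction in dimension two, when the prior has regularity $t\ge200$ and the ground truth is an $H^t$ function supported in the interior of the set on which the prior is localized. The posterior and its mean converge at the rate $(\log N)^{63-t}$, while no estimator is uniformly faster than $(\log N)^{-t}$. The proof rests on a new approximation theorem: the far field of such a medium is reproduced by a medium of resolution $h$ up to an error $\exp(-h^{-c})$. For piecewise constant approximations, this holds for every compactly supported inhomogeneity whose index is measurable and bounded between positive constants.

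## 1. INTRODUCTION

This paper concerns the frequentist behaviour of the Bayes method in inverse medium scattering when the prior is fixed before the sample size is known. Let $D\subset\mathbb R^2$ be a bounded smooth domain, and let $k>0$ and $M_0>1$. Write $\mathcal N$ for the set of measurable $n$ with $0\le n\le M_0$ and $n=1$ outside $D$. For $n\in\mathcal N$ and $\theta\in\mathbb S^1$, the total field solves

$$\Delta u_n+k^2nu_n=0\quad\text{in }\mathbb R^2,\tag{1.1}$$

and $u_n-e^{ikx\cdot\theta}$ satisfies the Sommerfeld radiation condition. The far-field pattern $G(n)=u_n^\infty$ is defined by

$$u_n(x,\theta)=e^{ikx\cdot\theta}+\frac{e^{ik|x|}}{|x|^{1/2}}\big(u_n^\infty(\theta',\theta)+o(1)\big),\qquad \theta'=x/|x|,\quad |x|\to\infty.$$

Identify $\mathbb C$ with $\mathbb R^2$, and let $\mu$ be the uniform probability measure on $\mathbb S^1\times\mathbb S^1$. For a known $\sigma>0$, one observes

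$$Y_i=G(n)(X_i)+\sigma W_i,\qquad X_i\sim\mu,\quad W_i\sim N(0,I_2),\quad i=1,\dots,N,\tag{1.2}$$

where all the $X_i$ and $W_i$ are independent.

For problems with logarithmic stability, posterior contraction was proved in [AN19] and [FKW24] with Gaussian priors that are shrunk by a power of $N$, following [MNP21]. Giordano and Nickl [GN20] replaced this rescaling by a random truncation of a wavelet series, so that the prior no longer depends on $N$. They proved consistency for an elliptic problem with interior data, and cautioned that their argument may fail for problems like that of [AN19]. The recent general theory of such priors in [GS] assumes a Hölder stability estimate, which is false for inverse scattering.

Furuya, Kow and Wang [FKW] applied the randomly truncated prior to scattering. Their theorems are stated in three dimensions. They note that the same results hold in the plane, where they carry out their simulations. For a prior of regularity $t$ and $\alpha<t/(t+3)$, they show that the posterior probability of

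$$\big\{\|n-n_0\|_{L^2}\gtrsim(\log N)^{-\alpha/2}\big\}\cap\big\{\|1-n\|_{H^t}\lesssim(\log N)^{\alpha/10}\big\}$$

tends to zero. The second set is not known to carry any posterior mass in the limit, so consistency itself was left open.

We prove it in the plane, for the same prior and link function. We require $t\ge200$, and that the support of the truth stay away from the edge of the set on which the prior is localized. The contraction rate is $(\log N)^{63-t}$, and the far field is recovered at the rate $N^{-1/2}$ up to logarithms. We have not optimized the numerical constants. Smaller values of $t$ and the three-dimensional problem are not settled here.

The difficulty is the following. General theory confines the posterior to a Sobolev ball whose radius depends on the number of wavelets needed to fit the data. If one fits the data by projecting the truth, this number is a power of $N$. Logarithmic stability tolerates only a power of $\log N$. We show that a power of $\log N$ wavelets suffices if their coefficients are suitably corrected. This is a nonlinear moment problem whose linearization is exponentially ill conditioned.

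To solve it, we surround the scatterer by small radial inhomogeneities, called probes, which are almost invisible in the far field. The adjoint of the linearized problem involves combinations $U(z,w)$ of products of solutions, restricted to the diagonal $z=w$. If this restriction is small, then $\partial_zU$ is almost holomorphic along the diagonal. It is therefore largest on the curve that carries the probes, and the probes detect it there. This argument is specific to the plane, but needs no regularity of the medium.

Inhomogeneities invisible to finitely many measurements were constructed by a fixed point argument in [BCN15], and transparent radial potentials in [GrN95]. In [WL], an auxiliary shell is adjusted along a path so that finitely many measurements stay nearly constant, in order to prove a sampling lower bound. These constructions do not aim to reproduce a given medium within a prescribed discrete space.

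Section 2 describes the statistical model and Section 3 states the results. The statistical theorems are proved in Section 4, and the approximation theorems in Section 5. Appendix A contains the forward and stability estimates. The probe is constructed in Appendix B.

## 2. THE STATISTICAL MODEL

Sobolev and Lebesgue norms are taken over $\mathbb R^2$ unless a domain is indicated, and $\hat g(\xi)=\int e^{-i\xi\cdot x}g\,dx$. We regard $L^2(\mu;\mathbb C)$ as a real Hilbert space, with norm $\|\cdot\|_\mu$ and inner product $\langle\cdot,\cdot\rangle_\mu$. Positive constants $c,C$ may change from line to line. They may depend on the model, the prior and the ground truth, but not on $N$ or on any resolution parameter.

**Definition 2.1.** A link function is a smooth map $\Phi:\mathbb R\to(0,M_0)$ such that $\Phi(0)=1$ and $\Phi'$ is positive and bounded.

This includes the link functions of [FKW]. For real $F$ supported in $D$, put $\mathcal G(F)=G(\Phi\circ F)$. By Appendix A.1,

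$$\sup_F\|\mathcal G(F)\|_{L^\infty}<\infty,\qquad \|\mathcal G(F_1)-\mathcal G(F_2)\|_\mu\le C\|F_1-F_2\|_{L^2}.\tag{2.1}$$

Let $P_F^N$ be the law of the data $\mathcal D_N=(Y_i,X_i)_{i\le N}$ in (1.2) when $n=\Phi\circ F$. A prior $\Pi$ on $F$ gives the posterior

$$\Pi(dF\mid\mathcal D_N)\propto e^{\ell_N(F)}\,\Pi(dF),\qquad \ell_N(F)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-\mathcal G(F)(X_i)|^2.$$

The ground truth is $n_0=\Phi\circ F_0$, and $O_P$ refers to $P^N_{F_0}$.

## 3. MAIN RESULTS

Fix $t>1$, a compact set $K\subset D$, and $\chi\in C_c^\infty(D)$ with $\chi=1$ on $K$. Let $\{\Psi_{\ell r}:\ell\ge-1\}$ be an orthonormal basis of $L^2(\mathbb R^2)$ of compactly supported Daubechies wavelets, of class $C^S$ for an integer $S>t$. Let $R_\ell$ index the wavelets of level $\ell$ whose supports meet $K$, so that $|R_\ell|\le C4^\ell$. The prior $\Pi$ is the law of

$$F=\chi\sum_{-1\le\ell\le J}\ \sum_{r\in R_\ell}2^{-\ell t}F_{\ell r}\Psi_{\ell r},\qquad F_{\ell r}\overset{\rm iid}{\sim}N(0,1).\tag{3.1}$$

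Here $J$ is an independent random positive integer with

$$\Pr(J=j)\ge e^{-Cj4^j}\quad\text{for all large }j.\tag{3.2}$$

The truncation law of [GN20, FKW] satisfies (3.2), as do geometric and Poisson laws. Put $\mathcal H_j=\operatorname{span}\{\chi\Psi_{\ell r}:\ell\le j,\ r\in R_\ell\}$.

**Theorem 3.1.** Let $t\ge200$, and let $\Pi$ be given by (3.1)–(3.2). Assume that $F_0\in H^t$ is supported in the interior of $K$, and put $\xi_N=N^{-1/2}(\log N)^{121/2}$. For every $A>0$ there is $M>0$ such that

$$\Pi\big(\|\mathcal G(F)-\mathcal G(F_0)\|_\mu>M\xi_N\mid\mathcal D_N\big)=O_P(e^{-AN\xi_N^2}),\tag{3.3}$$

$$\Pi\big(\|F-F_0\|_{L^2}+\|\Phi\circ F-n_0\|_{L^2}>(\log N)^{63-t}\mid\mathcal D_N\big)=O_P(e^{-AN\xi_N^2}).\tag{3.4}$$

The estimator in [FKW] is a posterior mean restricted to a Sobolev ball. We can use the ordinary posterior mean $\bar F_N=E^\Pi[F\mid\mathcal D_N]$.

**Theorem 3.2.** Under the assumptions of Theorem 3.1,

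$$\|\bar F_N-F_0\|_{L^2}+\|\Phi\circ\bar F_N-n_0\|_{L^2}=O_P\big((\log N)^{63-t}\big).$$

**Remark 3.3.** The exponent is within an absolute constant of the best possible one, by a standard instability argument (compare [Man01, WL]). Let $\ell=\lceil\log N\rceil$. By (A.3), $\mathcal G(F)$ is determined up to $C/N$ by $C\ell^2$ Fourier coefficients. Take a space of larger dimension, spanned by disjoint translates of a bump of width $c/\ell$ in a fixed disc inside $K$. The Borsuk–Ulam theorem gives $F$ in this space with $\|F\|_{H^t}=1$ and $\|\mathcal G(F)-\mathcal G(-F)\|_\mu\le C/N$. Then $\|F\|_{L^2}\ge c\ell^{-t}$, while the Kullback–Leibler divergence between $P_F^N$ and $P^N_{-F}$ is $O(1/N)$. Hence no estimator converges faster than $(\log N)^{-t}$ uniformly over such truths.

These theorems depend on the following deterministic result.

**Theorem 3.4.** Let $t\ge15$, and let $F_0\in H^t$ be supported in the interior of $K$. For every integer $j\ge1$ there is $F_j\in\mathcal H_j$, supported in $K$, such that

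$$\|F_j\|_{H^t}\le C,\qquad\|\mathcal G(F_j)-\mathcal G(F_0)\|_\mu\le C\exp(-2^{j/60}).$$

The same method applies to piecewise constant media, and then requires no smoothness. Let $A_h$ denote averaging over the squares of the grid $h\mathbb Z^2$.

**Theorem 3.5.** Let $n_0\in\mathcal N$ equal $1$ outside a compact subset of $D$, and assume $c_0\le n_0\le M_0-c_0$ for some $c_0>0$. For every small $h>0$ there is $n_h\in\mathcal N$, constant on each square of the grid $h\mathbb Z^2$, such that

$$\|n_h-A_hn_0\|_{L^\infty}\le Ch^{1/41},\qquad\|G(n_h)-G(n_0)\|_\mu\le C\exp(-h^{-1/492}).$$

## 4. PROOF OF THE STATISTICAL THEOREMS

We use the general contraction theorem for regression with a bounded forward map.

**Proposition 4.1** ([Nic23, Theorem 1.3.2 and its proof]; see also [GN20, Appendix A.1]). Assume (2.1), and let $\xi_N\to0$ with $N\xi_N^2\to\infty$. Suppose that

$$\Pi\big(\|\mathcal G(F)-\mathcal G(F_0)\|_\mu\le\xi_N\big)\ge e^{-CN\xi_N^2},\tag{4.1}$$

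and that the range of $\mathcal G$ is covered by $e^{N\xi_N^2}$ balls of radius $\xi_N$. For every $A>0$ there are $A',M$ such that, for Borel sets $\Theta_N$ with $\Pi(\Theta_N^c)\le e^{-A'N\xi_N^2}$,

$$\Pi\big(F\notin\Theta_N\ \text{or}\ \|\mathcal G(F)-\mathcal G(F_0)\|_\mu>M\xi_N\mid\mathcal D_N\big)=O_P(e^{-AN\xi_N^2}).$$

Moreover, there is $A_0$ such that $\int e^{\ell_N(F)-\ell_N(F_0)}d\Pi\ge e^{-A_0N\xi_N^2}$ with probability tending to one.

**Proof of Theorem 3.1.** Let $j$ be the least integer with $2^j\ge(\log N)^{60}$. Theorem 3.4 gives $F_j$ with $\|\mathcal G(F_j)-\mathcal G(F_0)\|_\mu\le C/N$. As constructed in Section 5, $F_j$ is a combination of wavelets of level at most $j$, is supported in $K$, and is bounded in $H^t$. It therefore has the form (3.1) with $J=j$ and coefficients $a_{\ell r}$ satisfying $\sum a_{\ell r}^2\le C$.

If $J=j$ and $|F_{\ell r}-a_{\ell r}|\le1/N$ for all of these coefficients, then $\|F-F_j\|_{L^2}\le C/N$. This event has probability at least

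$$e^{-Cj4^j}(c/N)^{C4^j}\ge\exp\big(-C(\log N)^{121}\big).$$

Together with (2.1), this proves (4.1). By (A.3), the range of $\mathcal G$ is covered by $\exp(C(\log N)^3)$ balls of radius $\xi_N$.

Put $s=t-2$. Whatever the value of $J$, we have $\|F\|_{H^s}^2\le C\sum_{\ell\ge-1}\sum_{r\in R_\ell}2^{-4\ell}F_{\ell r}^2$. The weights are summable, so $E^\Pi\exp(c\|F\|_{H^s}^2)<\infty$. Thus Proposition 4.1 applies with

$$\Theta_N=\{\|F\|_{H^s}\le C(\log N)^{121/2}\}$$

for large $C$. In particular, (3.3) holds.

Now let $F\in\Theta_N$ satisfy $\|\mathcal G(F)-\mathcal G(F_0)\|_\mu\le M\xi_N$. Since $(s-2)/3>65$, Theorem A.3 applies with $\delta=N^{-1/3}$ when $N$ is large. It gives

$$\|F-F_0\|_{L^2}\le C(\log N)^{121/2}\Big(\frac{\log\log N}{\log N}\Big)^{t-2}=o\big((\log N)^{63-t}\big).$$

As $\Phi$ is Lipschitz, (3.4) follows. $\square$

**Proof of Theorem 3.2.** We follow [MNP21, GN20]. Let $\mathcal B_N$ be the set in (3.4). By the Cauchy–Schwarz inequality,

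$$\|\bar F_N-F_0\|_{L^2}\le(\log N)^{63-t}+E^\Pi\big[\|F-F_0\|_{L^2}^2\mid\mathcal D_N\big]^{1/2}\,\Pi(\mathcal B_N\mid\mathcal D_N)^{1/2}.$$

By Fubini's theorem, $\int\|F-F_0\|_{L^2}^2e^{\ell_N(F)-\ell_N(F_0)}d\Pi$ has expectation $E^\Pi\|F-F_0\|^2_{L^2}<\infty$. The last assertion of Proposition 4.1 then shows that the posterior second moment is $O_P(e^{A_0N\xi_N^2})$. Take $A=A_0+2$ in (3.4), and use again that $\Phi$ is Lipschitz. $\square$

## 5. PROOF OF THE APPROXIMATION THEOREMS

### 5.1. The probes

Fix a nonempty compact set $E$ and an open set $\mathcal O$ with $E\subset\mathcal O\subset D$. Apply Runge's theorem on the Riemann sphere to the function equal to $0$ near $E$ and to $5$ near the complement of $\mathcal O$. This gives a rational function $\mathfrak r$ with $|\mathfrak r|<1/2$ on $E$ and $|\mathfrak r|>4$ outside $\mathcal O$. For $a\le4$, the set $\Omega_a=\{|\mathfrak r|\le a\}$ is a compact subset of $\mathcal O$. Put $\Gamma=\{|\mathfrak r|=1\}$.

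Fix $\nu\ge1$. For a large integer $L$, set

$$\tau=L^{12},\qquad R=L^2,\qquad\rho=R/\tau,\qquad\kappa=\tau^{-\nu}.$$

Define the weight

$$\varpi=\big(\min\{3,\max\{1,|\mathfrak r|\}\}\big)^{-2L}.$$

It equals $1$ on $\Omega_1$ and $9^{-L}$ outside $\Omega_3$, and it satisfies

$$\varpi(x)\le e^{CL|x-x'|}\varpi(x').\tag{5.1}$$

The next lemma is proved in Appendix B.

**Lemma 5.1.** For large $L$ there is a real radial $g\in C_c^\infty(B(0,1))$ with the following properties.

(i) $\|g\|_{C^i}\le C_iR^i$ for every $i\ge0$.

(ii) $\hat g(\xi)\ge cR^{-1/2}$ for $2R\le|\xi|\le2R+1$.

(iii) If $\Delta u+k^2\rho^2u=0$ and $\Delta\tilde u+k^2\rho^2(1+\kappa g)\tilde u=0$ near $\overline{B(0,2)}$, then $|\int gu\tilde u|\le C4^{-L}\sup|u|\sup|\tilde u|$.

Choose a maximal set of points $x_i\in\Gamma$ with mutual distances at least $2L^3/\tau$. The discs $B_i=B(x_i,L^3/\tau)$ are disjoint, and they lie in $\Omega_2\setminus E$ for large $L$. Put

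$$p_L(x)=\kappa\sum_i g\big((x-x_i)/\rho\big).$$

If $n_0\in\mathcal N$ equals $1$ outside $E$, then $n_0+p_L\in\mathcal N$. Applying (iii) on each disc to the integral in (A.2) gives

$$\|G(n_0+p_L)-G(n_0)\|_\mu\le C4^{-L}.\tag{5.2}$$

### 5.2. An observability estimate

A *pair solution* for $n\in\mathcal N$ is a function

$$U(z,w)=\operatorname{Re}\int\psi(\theta,\theta')\,u_n(z,\theta)\,u_n(w,\theta')\,d\mu,$$

where $\psi\in L^2(\mu;\mathbb C)$ is symmetric. It is real, bounded and symmetric, and it solves (1.1) in each variable. Its *trace* is $f(x)=U(x,x)$. Define

$$\|U\|_*=\sup_{x,y\in\mathbb R^2}\varpi(x)\,e^{-\tau|y|}\,|U(x+y/2,x-y/2)|.$$

**Proposition 5.2.** Let $L$ be large, and let $n\in\mathcal N$ satisfy

$$|n-1-p_L|\le\kappa/\tau\quad\text{on }\textstyle\bigcup_iB_i.\tag{5.3}$$

Then every pair solution for $n$ satisfies

$$\|U\|_*\le\tau^{10}\kappa^{-1}\sup\varpi|f|+e^{-L}\sup|U|.\tag{5.4}$$

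**Proof.** Suppose that (5.4) fails, and normalize $\|U\|_*=1$. Then

$$\varpi|f|\le\kappa\tau^{-10},\qquad|U|\le e^L.\tag{5.5}$$

Dilate all lengths by $\tau$, keeping the names of all functions and sets. The equation becomes $\Delta u+Qu=0$, where $Q=\varepsilon^2n$ and $\varepsilon=k/\tau$. The set $\Omega_3$ now has diameter at most $C\tau$. By (5.1), $\varpi$ changes by a bounded factor over distances up to $\tau/L$.

We use complex coordinates $z=x+y/2$ and $w=x-y/2$. For the rest of the proof, functions are written in terms of $(x,y)$. Put

$$T=\partial_zU,\qquad S=\partial_z\partial_{\bar w}U.$$

Interior $C^{1,1/2}$ estimates, applied in $z$ and in $w$, give

$$|U|+|\nabla U|+|S|\le C\min\{e^{|y|}/\varpi(x),\,e^L\}.\tag{5.6}$$

The same bound holds for the $C^{1/2}$ seminorm of $S$ on the unit ball around $(x,y)$. Since $U$ is a superposition of products of $W^{2,p}_{\rm loc}$ functions for every finite $p$, the differential identities below hold weakly.

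We shall repeatedly use the following consequence of the Cauchy transform. A continuous function with $|\bar\partial Z|\le\delta$ on an open set of diameter $d$ differs there from a holomorphic function by at most $Cd\delta$.

*Step 1: $S$ is small.* We claim that

$$\varpi(x)|S(x,y)|\le CL^2\tau^{-2}e^{|y|}.\tag{5.7}$$

By the symmetry of $U$, we have $\Delta f=8S(\cdot,0)-2Qf$. Convolve this identity with a mollifier of radius $\tau^{-4}$. Then (5.5) and the Hölder bound on $S$ give $\varpi|S(\cdot,0)|\le C\tau^{-2}$.

Fix $x$ and a unit complex number $\vartheta$. For $\zeta$ in the upper half-disc of radius $L^2$, put

$$Z(\zeta)=\varpi(x)\,e^{2i\zeta}\,S\big|_{z=x+\zeta\vartheta,\ w=x+\bar\zeta\vartheta}.$$

Here $|z-w|=2\operatorname{Im}\zeta$, so $|Z|\le C$. On the diameter, $|Z|\le C\tau^{-2}$. Both $z$ and $\bar w$ are holomorphic in $\zeta$, and therefore

$$\partial_{\bar\zeta}Z=-\tfrac14\varpi(x)e^{2i\zeta}\big(\bar\vartheta\,Q(z)\,\partial_{\bar w}U+\vartheta\,Q(w)\,\partial_zU\big)=O(\tau^{-2}).$$

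Thus $Z$ is within $CL^2\tau^{-2}$ of a holomorphic function. For $0<s\le L$, the circular arc has harmonic measure at most $2/L$ at $is$. The two-constants theorem gives

$$|Z(is)|\le C(L^2\tau^{-2})^{1-2/L}\le CL^2\tau^{-2}.$$

This proves (5.7) for $|y|\le2L$. For $|y|\ge2L$, it follows from (5.6), because $e^L\le e^{-L}e^{|y|}$.

*Step 2: $U$ is large near $\Gamma$ and varies slowly in $x$.* The equation and the symmetry of $U$ give

$$\partial_{\bar x}T=S-\tfrac14Q(z)U,\qquad\partial_yU=\tfrac12\big(T(x,y)-T(x,-y)\big),\tag{5.8}$$

$$\Delta_yU=-2\operatorname{Re}S-\tfrac14\big(Q(z)+Q(w)\big)U.\tag{5.9}$$

Integrating the second identity in (5.8) from $0$ to $y$ and using (5.5), we obtain $\sup\varpi e^{-|y|}|T|\ge1/3$.

By (5.7) and (5.8), $\varpi|\partial_{\bar x}T|\le CL^2\tau^{-2}e^{|y|}$. Fix $y$. The function $T$ on $\{|\mathfrak r|<1\}$, and the function $\mathfrak r^{-2L}T$ on $\{1<|\mathfrak r|<3\}$, are therefore within $CL^2\tau^{-1}e^{|y|}$ of holomorphic functions. Where $|\mathfrak r|\ge3$, we have $\varpi|T|\le C(e/9)^L$. The maximum principle now gives $x_*\in\Gamma$ and $y_*$ with

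$$|T(x_*,y_*)|\ge\tfrac14e^{|y_*|}.\tag{5.10}$$

On $B(x_*,\tau/L)$, the function $T(\cdot,y)$ is within $CL\tau^{-1}e^{|y|}$ of a holomorphic function bounded by $Ce^{|y|}$. By Cauchy's estimate,

$$|T(x,y)-T(x_*,y)|\le CL^4\tau^{-1}e^{|y|}\qquad\text{for }|x-x_*|\le3L^3.$$

Put $V(y)=U(x_*,y)$, which is real and even. Integrating (5.8) once more gives

$$|U(x,y)-V(y)|\le CL^4\tau^{-1}e^{|y|}\qquad\text{for }|x-x_*|\le3L^3.\tag{5.11}$$

By (5.10) and the interior gradient estimate, $|U|\ge ce^{|y_*|}$ at some point within distance $2$ of $(x_*,y_*)$. Hence there is $y_0$ such that

$$|V(y_0)|\ge ce^{|y_0|}.\tag{5.12}$$

By (5.5), $r_0=|y_0|\le2L$. Finally, (5.7) and (5.9) give $|\Delta V|\le\varepsilon_1e^{|y|}$, with $\varepsilon_1=CL^2\tau^{-2}$.

*Step 3: $V$ contains a large harmonic mode.* Write $V(re^{i\phi})=\sum_mV_m(r)e^{im\phi}$. On the circle $r=r_0$, we have $|\partial_\phi V|\le CLe^{r_0}$. Parseval's identity gives

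$$\sum_{|m|>m_1}|V_m(r_0)|\le CLm_1^{-1/2}e^{r_0}.$$

Take $m_1$ to be a large constant multiple of $L^2$. By (5.12), there is an even $m$ with $0\le m\le CL^2$ and $|V_m(r_0)|\ge cL^{-2}e^{r_0}$.

The identity $(r^{2m+1}(r^{-m}V_m)')'=r^{m+1}(\Delta V)_m$ implies $|(r^{-m}V_m)'|\le\varepsilon_1r^{1-m}e^r$. Let $\alpha$ be the value of $r^{-m}V_m(r)$ at $r=m$. The function $r^{-m}e^r$ decreases up to $r=m$ and increases afterwards. Integration from $m$ to $r$ therefore yields

$$|V_m(r)-\alpha r^m|\le\varepsilon_1(r+m)^2e^r\qquad(r\ge0).\tag{5.13}$$

Taking $r=r_0$ and using $r^m\le m!\,e^r$, we obtain

$$|\alpha|\,m!\ge cL^{-2}.\tag{5.14}$$

*Step 4: a probe detects this mode.* Move the origin to a centre $x_i$ with $|x_i-x_*|\le2L^3$. Let $\eta=1/(4R)$, and fix a nonnegative $b_0\in C_c^\infty(3,4)$ with integral one. Put

$$b(\xi)=\eta^{-1}b_0\Big(\frac{|\xi|-2}\eta\Big)e^{-im\arg\xi},\qquad a(\xi)=\big(|\xi|^2/4-\varepsilon^2\big)^{1/2}.$$

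On the support of $b$, we have $a\ge1+\eta$. Let $\mathcal K_a(y)=(2\pi)^{-1}K_0(a|y|)$ be the decaying fundamental solution of $a^2-\Delta$. Define

$$H(x,y)=\int b(\xi)e^{i\xi\cdot x}\mathcal K_{a(\xi)}(y)\,d\xi,\qquad\check b(x)=\int b(\xi)e^{i\xi\cdot x}d\xi.$$

Since $m\eta\le C$, each derivative of $b$ costs a factor $C/\eta$. Also, $\int|\partial_a^l\mathcal K_a|e^{|y|}dy\le C_l\eta^{-l-2}$. Integration by parts in $\xi$ gives $\|\check b\|_{L^1}\le CL^4$ and

$$\int\big(|H|+|\nabla_xH|\big)e^{|y|}dy\le C_l\,\eta^{-2}(1+\eta|x|)^{-l}\quad\text{for every }l.\tag{5.15}$$

The integral of (5.15) over all $x$ is at most $CL^8$. Its integral over $|x|\ge L^3/4$ is $O(L^{-\infty})$, meaning smaller than every negative power of $L$.

Let $\mathcal L=\frac14\Delta_x+\Delta_y+\varepsilon^2$ and $q=\frac12(n(z)+n(w))-1$. Since $\frac14\Delta_x+\Delta_y=\frac12(\Delta_z+\Delta_w)$,

$$\mathcal LU=-\varepsilon^2qU,\qquad\mathcal LH=-\check b(x)\,\delta_0(y).$$

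Choose a cutoff $\chi_0(x)$ equal to $1$ for $|x|\le L^3/4$ and supported in $|x|\le L^3/2$. Testing the first equation against $\chi_0H$ gives

$$\varepsilon^2\iint\chi_0HqU=\int\chi_0\check bf+O(L^{-\infty}).$$

Since $\kappa$ is a fixed power of $L$, (5.5) implies

$$\Big|\iint\chi_0H\,\kappa^{-1}q\,U\Big|\le C\tau^{-7}.$$

Put $g_1=\frac12(g(z/R)+g(w/R))$. If $|x|\le L^3/2$ and $|y|\le2L$, then $\kappa^{-1}q=g_1+O(1/\tau)$ by (5.3), and (5.11) applies. If $|y|\ge2L$, then $|U|$ and $|V|$ are at most $e^{-L}e^{|y|}$, so this region contributes $O(L^{-\infty})$. Consequently $I=\iint Hg_1V$ satisfies

$$|I|\le CL^8\cdot L^4/\tau+C\tau^{-7}\le C.\tag{5.16}$$

We now compute $I$. Integrating in $x$, and using that $V$ is even, gives

$$I=\int b(\xi)\,R^2\hat g(R\xi)\int\mathcal K_{a(\xi)}(y)\,e^{i\xi\cdot y/2}\,V(y)\,dy\,d\xi.$$

Integration over $\arg\xi$ retains only the mode $V_m(r)e^{im\phi}$. By (5.13), replacing this mode by $\alpha y^m$ changes $I$ by at most $CR^2\varepsilon_1L^8\le C$.

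Differentiate the identity $\int\mathcal K_ae^{i\zeta\cdot y}dy=(a^2+|\zeta|^2)^{-1}$ a total of $m$ times in $\bar\zeta$, and set $\zeta=\xi/2$. Viewing $\xi$ as a complex number, we find

$$\int\mathcal K_{a(\xi)}(y)\,e^{i\xi\cdot y/2}\,y^m\,dy=\frac{i^m\,m!\,\xi^m}{(|\xi|^2/2-\varepsilon^2)^{m+1}}.$$

On the support of $b$, the modulus of this expression is at least $c\,m!$, because $|\xi|\le2+4\eta$ and $m\eta\le C$. Moreover $b(\xi)\xi^m\ge0$ and $\int|b|\ge c$, and $R^2\hat g(R\xi)\ge cL^3$ there by Lemma 5.1(ii). So the remaining integral has no cancellation, and (5.14) gives

$$|I|\ge cL^3|\alpha|\,m!-C\ge cL-C.$$

This contradicts (5.16) for large $L$. $\square$

### 5.3. Correction of the discretization error

**Lemma 5.3.** Let $\mathcal V$ be a finite-dimensional Euclidean space, and let $\beta,\delta>0$. Let $\mathcal A$ be a $C^1$ map from $[0,1]\times\{v\in\mathcal V:\|v\|\le\beta\}$ to a real Hilbert space. Suppose that at every $(\lambda,v)$, and for every $\psi$,

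$$|\langle\partial_\lambda\mathcal A,\psi\rangle|\le\beta\,\|(\partial_v\mathcal A)^*\psi\|+\delta\|\psi\|.\tag{5.17}$$

Then $\|\mathcal A(1,v)-\mathcal A(0,0)\|\le2\delta$ for some $v$ with $\|v\|\le\beta$.

**Proof.** The right side of (5.17) is the support function of the closed convex set $\{\partial_v\mathcal A\,v'+e:\|v'\|\le\beta,\ \|e\|\le\delta\}$. By separation, at each point there is $v'$ with $\|v'\|\le\beta$ and $\|\partial_\lambda\mathcal A+\partial_v\mathcal A\,v'\|\le\delta$. The set

$$\{(\lambda,v):0\le\lambda\le1,\ \|v\|\le\beta\lambda,\ \|\mathcal A(\lambda,v)-\mathcal A(0,0)\|\le2\delta\lambda\}$$

is compact and contains $(0,0)$. Take a point of it with maximal $\lambda$. If $\lambda<1$, a short step in the direction $(1,v')$ stays in the set, which is impossible. $\square$

Let $P_j$ be the orthogonal projection onto the closed span $V_j$ of all wavelets of level at most $j$. This space has an orthonormal basis of scaling functions with supports of diameter at most $C2^{-j}$. We use the standard estimates [GN21, Chapter 4]

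$$\|F\|_{H^t}^2\simeq\sum4^{\ell t}|\langle F,\Psi_{\ell r}\rangle|^2,\qquad\|v\|_{L^\infty}\le C2^j\|v\|_{L^2}\quad(v\in V_j),$$

$$|F-P_jF|(x)\le C2^{-js}\|F\|_{C^s(B(x,C2^{-j}))}\quad(s\le t\text{ an integer}).$$

**Proof of Theorem 3.4.** We may assume that $F_0\ne0$ and that $j$ is large. Take

$$E=\operatorname{supp}F_0,\qquad\mathcal O=\operatorname{int}K,\qquad\nu=t,\qquad L=\lfloor2^{j/60}\rfloor.$$

Then $2^j\ge\tau^5$. Put $F_*=F_0+\Phi^{-1}(1+p_L)$. The two terms have disjoint supports, so $\Phi\circ F_*=n_0+p_L$. By Lemma 5.1(i), the second term has $C^i$ norm at most $C_i\kappa\tau^i$. Interpolation gives $\|F_*\|_{H^t}\le C$.

The discretization error $d=P_jF_*-F_*$ satisfies

$$\|d\|_{H^t}\le C,\qquad\|d\|_{L^2}\le C\tau^{-5t},\qquad\|d\|_{L^\infty}\le C\tau^{5-5t}.$$

It is supported within distance $2\rho$ of $\Omega_1$, where $\varpi\ge c$.

Choose $j'$ with $\tau^3\le2^{j'}<2\tau^3$. Let $\mathcal V\subset L^2$ be spanned by the scaling functions of $V_{j'}$ whose supports meet $\Omega_3$, and put $\beta=\tau^{-3t}$. If $v\in\mathcal V$ and $\|v\|_{L^2}\le\beta$, then $\|v\|_{H^t}\le C$ and $\|v\|_{L^\infty}\le C\tau^{3-3t}$. Hence the functions

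$$F=F_*+\lambda d+v,\qquad0\le\lambda\le1,$$

are supported in $K$ and bounded in $H^t$, and $n=\Phi\circ F$ satisfies (5.3).

We verify (5.17) for $\mathcal A(\lambda,v)=\mathcal G(F)$. Given $\psi$, take $U$ and $f$ as in (A.4), and put $\tilde f=\Phi'(F)f$. Then

$$\langle\partial_\lambda\mathcal A,\psi\rangle_\mu=\int d\,\tilde f\,dx,\qquad(\partial_v\mathcal A)^*\psi=P_{\mathcal V}\tilde f.$$

Let $s=\lceil t\rceil-2$. By Sobolev embedding, $F$ and $n$ are bounded in $C^s$, and $\Phi'(F)\ge c$. Interior elliptic estimates at scale $1/\tau$ give

$$\varpi(x)\|\tilde f\|_{C^s(B(x,1/\tau))}\le C\tau^s\|U\|_*.$$

On $\Omega_3$ we have $P_{\mathcal V}\tilde f=P_{j'}\tilde f$, and outside $\Omega_3$ we have $\varpi=9^{-L}$. Therefore

$$\sup\varpi|f|\le C\tau^3\|P_{\mathcal V}\tilde f\|_{L^2}+C\tau^{-2s}\|U\|_*+C9^{-L}\|\psi\|_\mu.$$

Insert this in (5.4). Since $t+10-2s\le14-t\le-1$, the term containing $\|U\|_*$ can be absorbed. This leaves

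$$\|U\|_*\le C\tau^{t+13}\|P_{\mathcal V}\tilde f\|_{L^2}+Ce^{-L}\|\psi\|_\mu.$$

For large $L$, it follows that

$$\Big|\int d\,\tilde f\,dx\Big|\le C\tau^{-5t}\|U\|_*\le\beta\|P_{\mathcal V}\tilde f\|_{L^2}+e^{-L}\|\psi\|_\mu.$$

Lemma 5.3 gives $v$ such that $F_j=P_jF_*+v$ satisfies $\|\mathcal G(F_j)-\mathcal G(F_*)\|_\mu\le2e^{-L}$. The function $F_j$ belongs to $V_j$ and is supported in $K$. Its coefficients therefore vanish unless $r\in R_\ell$, and $\chi F_j=F_j$. So $F_j\in\mathcal H_j$, and (5.2) completes the proof. $\square$

**Proof of Theorem 3.5.** Take $\mathcal O=D$, and let $E$ contain the support of $n_0-1$. Put $\nu=1$ and $L=\lfloor h^{-1/492}\rfloor$, so that $c\tau^{-41}\le h\le\tau^{-41}$. Let $n_*=n_0+p_L$ and $d=A_hn_*-n_*$.

Choose a multiple $h'$ of $h$ in $[\tau^{-13},2\tau^{-13}]$. Let $\mathcal V$ be spanned by the indicators of the squares of $h'\mathbb Z^2$ that meet $\Omega_3$, and put $\beta=\tau^{-15}/2$. If $v\in\mathcal V$ and $\|v\|_{L^2}\le\beta$, then $|v|\le\tau^{-2}/2$. Also $|d|\le Ch$ on the discs $B_i$. Hence $n=n_*+\lambda d+v$ belongs to $\mathcal N$ and satisfies (5.3).

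Take $U$ and $f$ as in (A.4). The interior gradient estimate gives $\varpi|\nabla f|\le C\tau\|U\|_*$. Thus

$$\sup\varpi|f|\le\tau^{13}\|P_{\mathcal V}f\|_{L^2}+C\tau^{-12}\|U\|_*+C9^{-L}\|\psi\|_\mu.$$

By (5.4), $\|U\|_*\le C\tau^{24}\|P_{\mathcal V}f\|_{L^2}+Ce^{-L}\|\psi\|_\mu$. The function $d$ is bounded, has mean zero on each square of side $h$, and is supported where $\varpi\ge c$. Therefore

$$\Big|\int d\,f\,dx\Big|\le Ch\tau\|U\|_*\le\beta\|P_{\mathcal V}f\|_{L^2}+e^{-L}\|\psi\|_\mu.$$

Apply Lemma 5.3 to $\mathcal A(\lambda,v)=G(n)$, and set $n_h=A_hn_*+v$. The far-field estimate follows from (5.2). Finally, $|n_h-A_hn_0|\le C/\tau\le Ch^{1/41}$. $\square$

## APPENDIX A. INVERSE SCATTERING PROBLEM

Fix a disc $B\supset\overline D$ centred at the origin. Let $B'$ and $B''$ be its dilates by $4$ and $5$.

### A.1. Forward problem

Let $\mathcal R$ be convolution with $\frac i4H_0^{(1)}(k|x|)$. The Lippmann–Schwinger equation and uniqueness for the scattering problem [CK19, Chapter 8] show that

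$$\mathcal S_n=\big(I-k^2\mathcal R(n-1)\big)^{-1}$$

exists on $L^2(B)$, and that $u_n=\mathcal S_ne^{ikx\cdot\theta}$.

The operators $\mathcal S_n$ are uniformly bounded for $n\in\mathcal N$. Otherwise there are $n_j\in\mathcal N$ and unit vectors $u_j$ with $u_j-k^2\mathcal R((n_j-1)u_j)\to0$. Since $\mathcal R$ is compact, along a subsequence $u_j$ converges strongly and $n_j$ converges weak-$*$ in $\mathcal N$. The limit is a nonzero solution of a homogeneous equation, which contradicts uniqueness.

The kernel of $\mathcal R$ is locally square integrable and bounded at infinity. Hence

$$\|u_n\|_{L^\infty}\le C,\qquad\|u_{n_1}-u_{n_2}\|_{L^\infty}\le C\|n_1-n_2\|_{L^2}.\tag{A.1}$$

Put $\gamma=k^2e^{i\pi/4}/\sqrt{8\pi k}$. The far-field formula and the symmetry of $\mathcal R$ give

$$\big(G(n_1)-G(n_2)\big)(\theta',\theta)=\gamma\int(n_1-n_2)\,u_{n_1}(x,\theta)\,u_{n_2}(x,-\theta')\,dx.\tag{A.2}$$

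This proves (2.1).

Up to unimodular factors, the Fourier coefficients of the plane wave in $\theta$ are the Bessel modes $e_m=\mathrm J_m(k|x|)e^{im\arg x}$. They satisfy $|e_m|\le Ce^{-|m|}$ on $B$. Taking $n_2=1$ in (A.2), we see that the Fourier coefficients of $G(n)$ obey

$$|\widehat{G(n)}(m,m')|\le Ce^{-|m|-|m'|}.\tag{A.3}$$

By (A.1) and (A.2), $G$ is continuously differentiable. Its derivative $G'(n)p$ is the right side of (A.2), with $p$ in place of $n_1-n_2$ and both fields equal to $u_n$. Pair this with $\psi$ and symmetrize. We obtain a pair solution $U$, with trace $f$, such that for all real $p$,

$$\langle G'(n)p,\psi\rangle_\mu=\int pf\,dx,\qquad\sup|U|\le C\|\psi\|_\mu.\tag{A.4}$$

### A.2. Inverse problem

Let $n_1,n_2\in\mathcal N$ satisfy $\|G(n_1)-G(n_2)\|_\mu\le\delta$, where $\delta>0$ is small. Put

$$q=n_1-n_2,\qquad\Lambda=\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

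We first pass from far fields to arbitrary solutions, in the manner of [HH01].

**Lemma A.1.** If $u_j$ solves (1.1) with $n=n_j$ in $B'$, then

$$\Big|\int qu_1u_2\Big|\le Ce^{-c\Lambda}\|u_1\|_{L^2(B')}\|u_2\|_{L^2(B')}.$$

**Proof.** The function $v_j=u_j-k^2\mathcal R((n_j-1)u_j)$ solves the free Helmholtz equation in $B'$, and $u_j=\mathcal S_{n_j}v_j$ on $B$. Expand $v_j$ in the modes $e_m$, which are orthogonal on both discs. The power series of $\mathrm J_m$ gives

$$\|e_m\|_{L^2(B)}\le C4^{-|m|}\|e_m\|_{L^2(B')},\qquad\|e_m\|_{L^2(B')}\ge c(2+|m|)^{-C|m|}.$$

By (A.2), $|\int q\,(\mathcal S_{n_1}e_m)(\mathcal S_{n_2}e_{m'})|\le C\delta$. Truncating both expansions at $|m|\le\ell$ gives the asserted bound with the constant $C(\ell^{C\ell}\delta+4^{-\ell})$. Take $\ell=\lfloor c\Lambda\rfloor$ with $c$ small. $\square$

The next proof uses Bukhgeim's solutions [Buk08], averaged over their stationary point as in [BIY15]; compare also the averaging in [HT13]. The remainders are kept proportional to $\|q\|_{L^2}$, as in the three-dimensional argument of [WL].

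**Lemma A.2.** We have

$$\|q\|_{H^{-2}}\le C\Lambda^{-1}\log\Lambda\,\|q\|_{L^2}+Ce^{-c\Lambda}.\tag{A.5}$$

If in addition $n_1-1$ and $n_2-1$ lie in a fixed bounded subset of $H^1$, then for each $s>0$,

$$\|q\|_{L^2}\le C\Lambda^{-s}\|q\|_{H^s}+Ce^{-c\Lambda}.\tag{A.6}$$

**Proof.** Put $Q_j=k^2\chi_1n_j$, where $\chi_1\in C_c^\infty(B'')$ equals $1$ on $B'$. Let $\mathcal C$ and $\bar{\mathcal C}$ be the Cauchy transforms on $B''$ that invert $\bar\partial$ and $\partial$. They map $L^2(B'')$ to $H^1(B'')$. By duality, they map $H^{-1}$ to $L^2(B'')$ on functions supported in $\operatorname{supp}\chi_1$.

For holomorphic $\varphi$, put $\mathsf e=e^{2i\operatorname{Re}\varphi}$ and consider the equations

$$a_1=1-\tfrac14\mathcal C\big(\bar{\mathsf e}\,\bar{\mathcal C}(\mathsf eQ_1a_1)\big),\qquad a_2=1-\tfrac14\bar{\mathcal C}\big(\bar{\mathsf e}\,\mathcal C(\mathsf eQ_2a_2)\big).$$

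We use two families of phases. The first is $\varphi=\lambda(z-z_0)^2$ with $z_0\in B$. The second consists of the linear phases for which $\mathsf e=e^{-i\xi\cdot x}$. As $\lambda$ or $|\xi|$ tends to infinity, $\mathsf e\to0$ weak-$*$, uniformly in $z_0$. Since the Cauchy transforms are compact on $L^2(B'')$, the norms of $\mathcal C\bar{\mathsf e}\bar{\mathcal C}$ and $\bar{\mathcal C}\bar{\mathsf e}\mathcal C$ tend to zero. So the equations are solvable for large parameters, with

$$\|a_j-1\|_{H^1(B'')}\le C\alpha_j,\qquad\alpha_j=\|\mathsf eQ_j\|_{H^{-1}}.$$

The functions $e^{i\varphi}a_1$ and $e^{i\bar\varphi}a_2$ solve (1.1) in $B'$ with $n=n_1$ and $n=n_2$, respectively. Their product is $\mathsf ea_1a_2$. Lemma A.1 and the embedding $H^1\subset L^4$ give

$$\Big|\int q\mathsf e\Big|\le Ce^{2\sup_{B'}|\varphi|-c\Lambda}+C(\alpha_1+\alpha_2)\|\mathsf eq\|_{H^{-1}}+C\alpha_1\alpha_2\|q\|_{L^2}.\tag{A.7}$$

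For the quadratic phase, changing $z_0$ translates the Fourier transform of $\mathsf ep$ by a vector of length $4\lambda|z_0|$, up to a unimodular factor. Plancherel's theorem therefore gives, for $p\in L^2$,

$$\int_B\|\mathsf ep\|_{H^{-1}}^2dz_0\le C\lambda^{-2}\log\lambda\,\|p\|_{L^2}^2.$$

The operator $\mathcal Eq(z_0)=\frac{2\lambda}\pi\int q\mathsf e$ is the Fourier multiplier $\exp(-i(\xi_1^2-\xi_2^2)/(8\lambda))$. Take $\lambda$ to be a small multiple of $\Lambda$, and integrate (A.7) in $z_0$. This bounds $\|\mathcal Eq\|_{L^1(B)}$ by the right side of (A.5). For $v\in H^2$ supported in $B$,

$$\Big|\int qv\Big|\le\|\mathcal Eq\|_{L^1(B)}\|v\|_{L^\infty}+C\lambda^{-1}\|q\|_{L^2}\|v\|_{H^2}.$$

This proves (A.5).

For the linear phase, the $H^1$ bound gives $\alpha_j\le C/|\xi|$. By the Cauchy–Schwarz inequality,

$$\sup_{\xi'}\int_{|\xi|\ge r}|\xi|^{-2}(1+|\xi-\xi'|^2)^{-1}d\xi\le C/r.$$

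Squaring and integrating (A.7), we obtain, for large $r$ and small $c'$,

$$\int_{r\le|\xi|\le c'\Lambda}|\hat q|^2d\xi\le Cr^{-1}\|q\|_{L^2}^2+Ce^{-c\Lambda}.$$

Fix $r$ large. Estimate the frequencies $|\xi|\le r$ by (A.5), and the frequencies $|\xi|\ge c'\Lambda$ by the $H^s$ norm. Absorbing the small multiples of $\|q\|_{L^2}$ proves (A.6). $\square$

**Theorem A.3.** Let $s>2$, and let $F_0\in H^s$ be supported in $D$. There are $c,C,\delta_0>0$ with the following property. If $F$ is supported in $D$, $0<\delta\le\delta_0$, and

$$\|\mathcal G(F)-\mathcal G(F_0)\|_\mu\le\delta,\qquad\max\{1,\|F\|_{H^s}\}\le M\le c\,(\Lambda/\log\Lambda)^{(s-2)/3},$$

then $\|F-F_0\|_{L^2}\le CM\Lambda^{-s}$.

**Proof.** Put $v=F-F_0$, $q=\Phi(F)-\Phi(F_0)$ and $\epsilon=\Lambda^{-1}\log\Lambda$. Since $F_0$ is bounded and $\Phi$ is bounded with $\Phi'>0$,

$$qv\ge0,\qquad c\min\{1,|v|\}\le|q|\le C\min\{1,|v|\}.$$

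Let $I=\int|v|\min\{1,|v|\}$. Then

$$\|q\|_{L^2}\le C\min\{1,I^{1/2}\},\qquad\|v\|_{L^1}\le C\max\{I,I^{1/2}\}.$$

By (A.5),

$$cI\le\int qv\le C\big(\epsilon\min\{1,I^{1/2}\}+\epsilon^2\big)\|v\|_{H^2}.\tag{A.8}$$

Suppose that $\|v\|_{H^2}\ge1$. Then $\|v\|_{L^1}\le C\epsilon\|v\|_{H^2}$. This is immediate if $I\le\epsilon^2$, and it follows from (A.8) if $I>\epsilon^2$. Splitting frequencies at $r\ge1$ gives

$$\|v\|_{H^2}\le Cr^3\|v\|_{L^1}+r^{2-s}\|v\|_{H^s}.$$

Take $r$ to be a small multiple of $\epsilon^{-1/3}$. We obtain $\|v\|_{H^2}\le C\epsilon^{(s-2)/3}M$, which is less than $1$ if the constant $c$ in the statement is small. This contradiction shows that $\|v\|_{H^2}<1$.

Thus $F$ is bounded in $H^2$, and hence in $L^\infty$. It follows that $|v|\le C|q|$ and that $\Phi(F)-1$ is bounded in $H^1$. Moser's composition estimate gives $\|q\|_{H^s}\le CM$. The theorem now follows from (A.6). $\square$

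## APPENDIX B. CONSTRUCTION OF THE PROBE

We prove Lemma 5.1. Put $\omega=k^2\rho^2=k^2L^{-20}$.

We begin with a form of the classical transformation operator for radial equations. Let $Q$ be real and radial, with $|Q|\le C\omega$. For $m\ge0$, the regular solution of $\Delta u+Qu=0$ with angular dependence $e^{\pm im\phi}$ has radial part $r^mw_m(r)$, where

$$w_m(r)=1-\int_0^r\Big(\int_{s/r}^1a^{2m}\frac{da}a\Big)Q(s)\,w_m(s)\,s\,ds.$$

Sequences of the form $\int_{[0,1]}a^{2m}d\pi(a)$ are closed under multiplication, and the total variation of the measures is submultiplicative. Also, $\int_0^rs\log(r/s)\,ds\le1$ for $r\le2$. Iterating the integral equation therefore gives

$$w_m(r)=1+\int_{[0,1]}a^{2m}d\pi_r(a),\qquad\|\pi_r\|\le C\omega\quad(r\le2),\tag{B.1}$$

with real measures $\pi_r$ that do not depend on $m$.

Let $\mathcal P$ be the space of even real polynomials in $r$ of degree at most $2L$, with the supremum norm on $[0,1]$. Fix a nonzero, nonnegative $\chi_2\in C_c^\infty(1/4,3/4)$. Choose a radial $\chi_3\in C_c^\infty(B(0,1))$ with $0\le\chi_3\le1$, equal to $1$ for $r\le1-1/(16L^2)$, and satisfying $\|\chi_3\|_{C^i}\le C_iL^{2i}$. We look for

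$$g=g_0+\chi_3p,\qquad g_0=\chi_2(r)\cos(2Rr-\pi/4),\qquad p\in\mathcal P,\quad\|p\|\le L^{-2}.$$

Every such $g$ satisfies (i), by Markov's inequality on the disc. For $2R\le|\xi|\le2R+1$, the asymptotics of $\mathrm J_0$ give

$$\hat g(\xi)=\Big(\frac{2\pi}{|\xi|}\Big)^{1/2}\int\chi_2(r)\,r^{1/2}\cos\big((|\xi|-2R)r\big)\,dr+O(R^{-1}).$$

This proves (ii).

Let $w_m$ and $\tilde w_m$ correspond to $Q=\omega$ and $Q=\omega(1+\kappa g)$. Define a linear map $\mathcal T_p$ on $\mathcal P$ by $\mathcal T_pr^{2m}=r^{2m}w_m\tilde w_m$. The product $w_m\tilde w_m$ again has the form (B.1). Hence, for $\tilde p\in\mathcal P$,

$$\mathcal T_p\tilde p(r)=\tilde p(r)+\int\tilde p(ar)\,d\pi_r(a),\qquad\|\mathcal T_p\tilde p-\tilde p\|\le C\omega\|\tilde p\|.$$

Consider the continuous map $p\mapsto l_p\in\mathcal P^*$ given by

$$l_p(\tilde p)=\int_0^1(g_0+\chi_3p)\,\mathcal T_p\tilde p\;r\,dr.$$

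By Markov's inequality, $|p|\ge\|p\|/2$ on an interval of length $1/(16L^2)$ on which $\chi_3=1$. So $\int\chi_3p^2r\,dr\ge cL^{-4}\|p\|^2$. By Bernstein's inequality, $|p^{(i)}|\le C_iL^i\|p\|$ on $[1/4,3/4]$. Eight integrations by parts then give $|\int g_0p\,r\,dr|\le CL^{-8}\|p\|$. For large $L$ and $\|p\|=L^{-2}$, it follows that

$$l_p(p)\ge cL^{-4}\|p\|^2-C(L^{-8}+\omega)\|p\|>0.$$

By Brouwer's theorem, $l_p=0$ for some $p$ with $\|p\|\le L^{-2}$. For the corresponding $g$,

$$\int_0^1g\,r^{2m}w_m\tilde w_m\,r\,dr=0\qquad(0\le m\le L).\tag{B.2}$$

Finally, let $u$ and $\tilde u$ be as in (iii), with angular modes $u_m$ and $\tilde u_m$. Then

$$\int gu\tilde u=2\pi\sum_m\int_0^1g\,u_m\tilde u_{-m}\,r\,dr.$$

The terms with $|m|\le L$ vanish by (B.2). Comparing with the values at $r=2$ and using (B.1), we have $|u_m(r)|\le C2^{-|m|}\sup|u|$ for $r\le1$, and likewise for $\tilde u$. Summing over $|m|>L$ proves (iii). $\square$
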